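\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\bpi}{{\boldsymbol \pi}}
\newcommand{\btheta}{{\boldsymbol \theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Log-Likelihood Formulation of Kernel Based
Inverse Reinforcement Learning for Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
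\maketitle

\begin{abstract}
We revisit maximum causal entropy inverse reinforcement learning (IRL) for
stationary mean-field games (MFGs) with rewards in a reproducing kernel Hilbert
space (RKHS). Anahtarci, Kariksiz, and Saldi showed that every stationary point
of a log-likelihood solves both this problem and its Lagrangian dual, that the
soft value functions are Fr\'echet differentiable, and that the log-likelihood
is smooth. We give a short, self-contained proof of all three results which
never differentiates the Bellman equation and never estimates the distance
between two policies. The first result follows from a telescoping identity and
the vanishing of a gradient at a maximum. The other two follow together from two
applications of Jensen's inequality, which place an increment of the soft value
function between a mean and a logarithmic moment generating function. The
argument also lowers the smoothness constant from $K^2(1+\beta)/(1-\beta)^3$ to
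$K^2/(1-\beta)^2$, where $\beta$ is the discount factor and $K$ bounds the
features, and an example shows that the new constant is asymptotically sharp.
The finite-horizon non-stationary problem is covered as a special case.
\end{abstract}

\noindent\textbf{Keywords}: Inverse reinforcement learning, Jensen's inequality,
maximum causal entropy, mean-field games, soft Bellman equation.

\section{Introduction}

In a mean-field game (MFG), a large population is summarized by the distribution
of its states, and each agent solves a control problem in which this
distribution is a parameter \cite{HuMaCa06,LaLi07}. A stationary equilibrium
consists of a policy and a distribution that sustain each other. Inverse
reinforcement learning (IRL) starts from observations of such an equilibrium and
looks for a reward and a policy that account for them. Many policies may fit the
observations, and the maximum causal entropy principle
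\cite{ZiBaDe10,ZhBlBa18} selects the least committed one.

Anahtarci, Kariksiz, and Saldi \cite{AKS} study this problem for discounted
stationary MFGs with rewards in a reproducing kernel Hilbert space (RKHS). Their
main theorem \cite[Theorem~4.2]{AKS} states that a stationary point of the
expert's log-likelihood minimizes the Lagrangian dual and induces a maximum
entropy policy. It comes with two regularity results: Fr\'echet
differentiability of the soft value functions \cite[Theorem~4.1]{AKS} and
smoothness of the log-likelihood \cite[Proposition~5.1]{AKS}. The proofs apply
the implicit function theorem to the soft Bellman equation, unroll the
differentiated equation, and then establish Lipschitz bounds in turn for the
$Q$-function, the policy, a resolvent, and the gradients of both value
functions. An average-reward counterpart is developed in \cite{AlSaAnKa26}.

The closest earlier result for Markov decision processes (MDPs) is
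\cite[Theorem~1]{ZeLiGaHo22}, which identifies the discounted likelihood problem
with the dual of the maximum entropy problem for linear rewards. The gradient is
found there, too, by differentiating the Bellman recursion. Differentiability
results that go through the fixed-point equation appear in
\cite{No10,LaBiKa25}. Separately, smoothness of the dual has been studied for
entropy-regularized constrained MDPs. In \cite{YiDiLa22}, it is derived from
uniqueness and Lipschitz stability of the optimal policy under an exploration
assumption. More recently, \cite[Lemma~2]{LuLiChVa26} obtains it from a
Lipschitz bound on the soft $Q$-function. Both constants are of order
$(1-\beta)^{-3}$, where $\beta$ is the discount factor. These smoothness proofs,
like the one in \cite{AKS}, must control how the optimal policy changes with the
reward.

Our proof keeps the policy fixed while the reward changes. This has three
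consequences: (i) the main theorem reduces to one identity and a first-order
condition (Theorem~\ref{thm:main}); (ii) one two-sided bound on the soft value
function (Theorem~\ref{thm:diff}) replaces the implicit function theorem, the
unrolling, and the whole chain of Lipschitz estimates, and it gives a smoothness
constant of the optimal order $(1-\beta)^{-2}$
(Proposition~\ref{prop:smooth}); and (iii) the non-stationary problem needs
neither Danskin's theorem nor a separate analysis (Theorem~\ref{thm:finite}).
The results of Sections~\ref{sec:lagrange} and~\ref{sec:ascent} carry the same
numbers as the results of \cite{AKS} that they imply.

Some ingredients are known, and we reprove them. The identity in (i) combines
the likelihood duality of \cite{ZeLiGaHo22} with the soft sub-optimality lemma
of \cite{MeXiSzSc20}, and the first-order step is the classical envelope
argument \cite{MiSe02}. What we have not found in the literature is the direct
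derivation in (ii), whose nearest relatives are described in
Remark~\ref{rem:credit}. Beyond elementary calculus, the proofs use only
Jensen's inequality and, to define the soft value function, Banach's fixed point
theorem.

\section{Preliminaries}

Let $\sX$ and $\sA$ be finite sets of states and actions, let
$p(\cdot|x,a,\mu)$ be a transition probability depending on the population
distribution $\mu\in\cP(\sX)$, and let $\beta\in(0,1)$. We write $\Pi$ for the
set of policies $\pi:\sX\to\cP(\sA)$. The unknown reward $r_E$ belongs to an
RKHS $\cH$ of functions on $\sX\times\sA\times\cP(\sX)$ with feature map $\Phi$,
so that $h(z)=\langle h,\Phi(z)\rangle_{\cH}$ for $h\in\cH$. The expert follows
a mean-field equilibrium $(\pi_E,\mu_E)$. This means that, when the mean-field
term and the initial distribution both equal $\mu_E$, the policy $\pi_E$
maximizes the expected discounted sum of $r_E$ and leaves $\mu_E$ invariant.

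The mean-field term is frozen at $\mu_E$ from now on. For functions $v$ on $\sX$
and $g$ on $\sX\times\sA$, define
\[
Pv(x,a)\triangleq\sum_{y\in\sX}p(y|x,a,\mu_E)\,v(y),\qquad
\pi g(x)\triangleq\sum_{a\in\sA}\pi(a|x)\,g(x,a).
\]
Then $\pi P$ is the transition matrix of the state under $\pi$, and the expected
discounted sum of $g$ is
\[
S^{\pi}g(x)\triangleq
E^{\pi}\biggl[\sum_{t=0}^{\infty}\beta^t g(x(t),a(t))\,\bigg|\,x(0)=x\biggr]
=\sum_{t=0}^{\infty}(\beta\pi P)^t\,\pi g\,(x).
\]
We write $m(g)$ for the integral of $g$ against a measure $m$. The occupation
measure $\gamma_\pi$ on $\sX\times\sA$ is given by
$\gamma_\pi(g)\triangleq\mu_E(S^\pi g)$. It factors as
$\gamma_\pi(x,a)=\gamma_\pi^{\sX}(x)\,\pi(a|x)$, where $\gamma_\pi^{\sX}$ is its
state marginal. These quantities are finite linear combinations of values of
$g$, so $g$ may also be vector-valued. Inequalities and exponentials of
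functions are understood pointwise.

\begin{lemma}\label{lem:iterate}
Let $v$ and $g$ be real-valued. If $v\le\pi(g+\beta Pv)$, then $v\le S^\pi g$.
The same implication holds with $\ge$ or $=$ in place of $\le$.
\end{lemma}

\begin{proof}
Since $\pi P$ has nonnegative entries, the hypothesis can be substituted into
itself, giving $v\le\sum_{t<n}(\beta\pi P)^t\pi g+(\beta\pi P)^nv$ for all $n$.
The last term is at most $\beta^n\|v\|_\infty$, which tends to zero. For $\ge$,
apply this to $-v$ and $-g$. The two cases together give equality.
\end{proof}

We also need Hoeffding's lemma: for a probability measure $\nu$ and a real
function $w$ on a finite set,
\begin{equation}\label{eq:hoeffding}
\log\nu(e^w)\le\nu(w)+\tfrac12\|w\|_\infty^2.
\end{equation}
This is Taylor's formula for $\varphi(s)=\log\nu(e^{sw})$ on $[0,1]$. Indeed,
$\varphi(0)=0$, $\varphi'(0)=\nu(w)$, and
$\varphi''(s)=\nu(w^2e^{sw})/\nu(e^{sw})-\varphi'(s)^2\le\|w\|_\infty^2$.

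\section{The Constrained Maximum Causal Entropy Problem}

Let $\cW\triangleq\R^{\sX}\times\cH$ be the product Hilbert space, with inner
product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With ${\rm e}_x$
denoting the coordinate vectors of $\R^{\sX}$, put
\[
f(x,a)\triangleq\bigl({\rm e}_x,\Phi(x,a,\mu_E)\bigr)\in\cW,\qquad
K\triangleq\max_{x,a}\|f(x,a)\|,\qquad
L\triangleq\frac{K^2}{(1-\beta)^2}.
\]
The discounted causal entropy is $H(\pi)\triangleq-\gamma_\pi(\log\pi)$, with
$0\log0=0$, and the IRL problem is
\[
\mathbf{(OPT)}\qquad
\text{maximize}_{\pi\in\Pi}\ H(\pi)\quad\text{subject to}\quad
\gamma_\pi(f)=\gamma_{\pi_E}(f).
\]
Because $\mu_E$ is invariant under $\pi_E$, the first component of the
constraint reads $\gamma_\pi^{\sX}=\mu_E/(1-\beta)$. The second component
matches the expert's discounted expectation of $\Phi$. Thus $\mathbf{(OPT)}$ is
the problem $\mathbf{(\widehat{OPT_1})}$ of \cite{AKS}.

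\begin{remark}
The constraint has the following meaning in the game \cite[Section~3]{AKS}.
Since $\gamma_\pi^{\sX}=\mu_E(I-\beta\pi P)^{-1}$, its first component holds
exactly when $\mu_E$ is invariant under $\pi$. Pairing the second component with
$r_E$ shows that $\pi$ earns the same reward as $\pi_E$. Hence $(\pi,\mu_E)$ is
an equilibrium for each feasible $\pi$. We do not use this below.
\end{remark}

\section{Lagrangian Duality and the Log-Likelihood}\label{sec:lagrange}

For a multiplier $\theta=(\lambda,h)\in\cW$, the Lagrangian and the dual
function of $\mathbf{(OPT)}$ are\footnote{The Lagrangian displayed in \cite{AKS}
has $\mu_E$ where the constraint has $\mu_E/(1-\beta)$. We use the normalization
of the constraint. With the other one, adding a constant $c$ to $\lambda$ would
add $c\beta/(1-\beta)$ to $\cG$, which would then have no minimizer.}
\[
\cL(\pi,\theta)\triangleq
H(\pi)+\langle\theta,\gamma_\pi(f)-\gamma_{\pi_E}(f)\rangle,\qquad
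\cG(\theta)\triangleq\sup_{\pi\in\Pi}\cL(\pi,\theta).
\]
Let $r_\theta(x,a)\triangleq\langle\theta,f(x,a)\rangle
=\lambda(x)+h(x,a,\mu_E)$. The soft value functions and the associated policy
are defined by
\begin{equation}\label{eq:bellman}
Q^\theta=r_\theta+\beta PV^\theta,\qquad
V^\theta(x)=\log\sum_{a\in\sA}e^{Q^\theta(x,a)},\qquad
\pi^\theta(a|x)=e^{Q^\theta(x,a)-V^\theta(x)}.
\end{equation}
These equations have a unique solution: the map
$v\mapsto\log\sum_ae^{(r_\theta+\beta Pv)(\cdot,a)}$ is monotone and increases
by $\beta c$ when a constant $c$ is added to $v$, so it is a $\beta$-contraction
in the sup-norm. We do not assume any optimality property of $\pi^\theta$.

The following estimate contains all the regularity that we need.

\begin{theorem}\label{thm:diff}
For all $\theta,\delta\in\cW$ and $x\in\sX$,
\begin{equation}\label{eq:expansion}
0\le V^{\theta+\delta}(x)-V^\theta(x)
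-\bigl\langle\delta,S^{\pi^\theta}f(x)\bigr\rangle\le\frac L2\|\delta\|^2.
\end{equation}
In particular, $V^\theta$ and $Q^\theta$ are Fr\'echet differentiable in
$\theta$, with $\nabla V^\theta=S^{\pi^\theta}f$ and
$\nabla Q^\theta=f+\beta P\nabla V^\theta$.
\end{theorem}

\begin{proof}
Put $\pi=\pi^\theta$, $v=V^{\theta+\delta}-V^\theta$, and
$w=r_\delta/(1-\beta)$. Then $Q^{\theta+\delta}-Q^\theta=(1-\beta)w+\beta Pv$.
Dividing $e^{V^{\theta+\delta}(x)}=\sum_ae^{Q^{\theta+\delta}(x,a)}$ by
$e^{V^\theta(x)}$ therefore gives
\begin{equation}\label{eq:increment}
e^{v}=\pi\bigl(e^{(1-\beta)w+\beta Pv}\bigr).
\end{equation}
There are two averages in \eqref{eq:increment}: the average $\pi$ outside the
exponential, and the exponent itself, which is a convex combination of $w(x,a)$
and the values $v(y)$. Jensen's inequality, applied to the first and to the
second, yields respectively
\[
v\ge\pi\bigl((1-\beta)w+\beta Pv\bigr)\qquad\text{and}\qquad
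e^v\le\pi\bigl((1-\beta)e^w+\beta Pe^v\bigr).
\]
Now $\nu(g)\triangleq(1-\beta)S^\pi g(x)$ defines a probability measure on
$\sX\times\sA$, and Lemma~\ref{lem:iterate}, applied to $v$ and to $e^v$, gives
\begin{equation}\label{eq:sandwich}
\nu(w)\le v(x)\le\log\nu(e^w).
\end{equation}
Since $\nu(w)=\langle\delta,S^\pi f(x)\rangle$ and
$\|w\|_\infty\le K\|\delta\|/(1-\beta)$, the bound \eqref{eq:expansion} follows
from \eqref{eq:hoeffding}. Its remainder is $o(\|\delta\|)$, so $V^\theta$ is
Fr\'echet differentiable, and then so is
$Q^\theta=\langle\theta,f\rangle+\beta PV^\theta$.
\end{proof}

\begin{remark}\label{rem:credit}
Identity \eqref{eq:increment} is known from work on reward changes in
entropy-regularized MDPs \cite{AdArTiKu23}, and Jensen's inequality is used to
bound a discounted soft $Q$-function from both sides in
\cite[Appendix~B.2]{SQDF}. The upper bound in \eqref{eq:sandwich} is a dual form
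of the relative entropy bound for occupation measures in
\cite[Lemma~A.1]{MoNe23}: it can also be deduced from that lemma, the soft
sub-optimality lemma, and the Gibbs variational formula. That route passes
through the chain rule, joint convexity, and the data processing inequality for
relative entropy, none of which is needed above.
\end{remark}

The discounted log-likelihood of the expert's actions is
\[
\V(\theta)\triangleq\gamma_{\pi_E}(\log\pi^\theta)
=\sum_{(x,a)\in\sX\times\sA}\gamma_{\pi_E}(x,a)\,\log\pi^\theta(a|x).
\]
It is differentiable everywhere by Theorem~\ref{thm:diff}. The proof of the main
theorem needs differentiability only at $\theta^*$, which is part of its
hypothesis, so it can be read independently of Theorem~\ref{thm:diff}.

\begin{theorem}\label{thm:main}
We have $\V=-\cG$. If $\nabla\V(\theta^*)=0$, then
\begin{enumerate}[(i)]
\item $\theta^*$ is a minimizer of $\cG$ over $\cW$;
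\item $\pi^{\theta^*}$ is feasible and optimal for $\mathbf{(OPT)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:bellman}, the equality
$V^\theta(x)=r_\theta(x,a)-\log\pi^\theta(a|x)+\beta PV^\theta(x,a)$ holds for
every action $a$. We may thus average it over an arbitrary policy $\pi$, and
Lemma~\ref{lem:iterate} gives $V^\theta=S^\pi(r_\theta-\log\pi^\theta)$. Hence
\begin{equation}\label{eq:telescope}
\mu_E(V^\theta)=\langle\theta,\gamma_\pi(f)\rangle-\gamma_\pi(\log\pi^\theta)
\qquad\text{for all }\pi\in\Pi.
\end{equation}
The left side does not depend on $\pi$. Equating the right sides for $\pi$ and
$\pi_E$ and adding $H(\pi)$, we obtain
\begin{equation}\label{eq:identity}
\cL(\pi,\theta)+\V(\theta)
=-\sum_{x\in\sX}\gamma_\pi^{\sX}(x)\sum_{a\in\sA}\pi(a|x)
\log\frac{\pi(a|x)}{\pi^\theta(a|x)}\le0.
\end{equation}
Here each inner sum is nonnegative by Jensen's inequality, and it vanishes when
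$\pi=\pi^\theta$. Therefore $\cG(\theta)=\cL(\pi^\theta,\theta)=-\V(\theta)$.

Fix $\pi^*=\pi^{\theta^*}$. By \eqref{eq:identity}, the function
$\theta\mapsto\cL(\pi^*,\theta)+\V(\theta)$ has a maximum at $\theta^*$, so its
gradient there is zero:
\[
\gamma_{\pi^*}(f)-\gamma_{\pi_E}(f)+\nabla\V(\theta^*)=0.
\]
As $\nabla\V(\theta^*)=0$, the policy $\pi^*$ is feasible. On feasible policies,
$\cL$ equals $H$ whatever the multiplier. Thus, for every feasible $\pi$ and
every $\theta\in\cW$,
\[
H(\pi)=\cL(\pi,\theta^*)\le\cG(\theta^*)=\cL(\pi^*,\theta^*)
=H(\pi^*)=\cL(\pi^*,\theta)\le\cG(\theta).
\]
This proves both (i) and (ii).
\end{proof}

\section{Smoothness and Convergence of Gradient Ascent}\label{sec:ascent}

We next consider the algorithm of \cite{AKS}, which starts from any
$\theta_0\in\cW$ and iterates
\begin{equation}\label{eq:ascent}
\theta_{k+1}=\theta_k+\eta\,\nabla\V(\theta_k)
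\end{equation}
with a constant step-size $\eta>0$. Taking $\pi=\pi_E$ in \eqref{eq:telescope}
shows that
$\cG(\theta)=-\V(\theta)=\mu_E(V^\theta)-\langle\theta,\gamma_{\pi_E}(f)\rangle$.
Averaging \eqref{eq:expansion} over $\mu_E$, we therefore get
$\nabla\cG(\theta)=\gamma_{\pi^\theta}(f)-\gamma_{\pi_E}(f)$ and
\begin{equation}\label{eq:quadratic}
0\le\cG(\theta')-\cG(\theta)-\langle\nabla\cG(\theta),\theta'-\theta\rangle
\le\frac L2\|\theta'-\theta\|^2\qquad\text{for all }\theta,\theta'\in\cW.
\end{equation}
The two results below are standard consequences of \eqref{eq:quadratic} (compare
\cite[Theorem~2.1.5]{Ne04}), and we spell out both arguments.

\begin{proposition}\label{prop:smooth}
The function $\V$ is concave, and for all $\theta,\theta'\in\cW$,
\[
\|\nabla\V(\theta')-\nabla\V(\theta)\|\le L\,\|\theta'-\theta\|,
\qquad L=\frac{K^2}{(1-\beta)^2}.
\]
\end{proposition}

\begin{proof}
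The lower bound in \eqref{eq:quadratic} says that $\cG=-\V$ is convex. Let
$d=\nabla\cG(\theta')-\nabla\cG(\theta)$. Use \eqref{eq:quadratic} to bound
$\cG(\theta'-d/L)$ from below by expanding at $\theta$, and from above by
expanding at $\theta'$:
\[
\cG(\theta)+\langle\nabla\cG(\theta),\theta'-\theta-d/L\rangle
\le\cG(\theta')-\langle\nabla\cG(\theta'),d/L\rangle+\frac{\|d\|^2}{2L}.
\]
After rearranging, one more use of \eqref{eq:quadratic} gives
\[
\frac{\|d\|^2}{2L}
\le\cG(\theta')-\cG(\theta)-\langle\nabla\cG(\theta),\theta'-\theta\rangle
\le\frac L2\|\theta'-\theta\|^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ascent}
If $0<\eta<2/L$, then the iterates \eqref{eq:ascent} satisfy
$\|\nabla\V(\theta_k)\|\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:quadratic},
$\V(\theta_{k+1})-\V(\theta_k)\ge\eta(1-L\eta/2)\|\nabla\V(\theta_k)\|^2$. Since
$\V\le0$, summation over $k$ shows that
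$\sum_k\|\nabla\V(\theta_k)\|^2<\infty$.
\end{proof}

\begin{remark}
The smoothness constant stated in \cite[Proposition~5.1]{AKS} is
$L'=L\,(1+\beta)/(1-\beta)$, and \cite[Theorem~5.1]{AKS} assumes
$0<\eta\le1/L'$. Since $L<L'$, both statements follow from those above. For
$\beta=0.9$, the constant is reduced by a factor of $19$.
\end{remark}

\section{Extension to the Finite-Horizon Setting}

Suppose now that the expert follows a non-stationary equilibrium over the times
$t=0,\ldots,T-1$. Policies are sequences $\bpi=(\pi_t)\in\Pi^T$, the initial
state has distribution $\mu_E(0)$, and the transition probability at time $t$ is
$p(\cdot|x,a,\mu_E(t))$. Under the expert policy $\bpi_E$, the state $x(t)$ has
distribution $\mu_E(t)$. With
$f_t(x,a)\triangleq({\rm e}_x,\Phi(x,a,\mu_E(t)))$, the problem of
\cite[Section~6]{AKS} is
\begin{align*}
\mathbf{(OPT_2)}\qquad
&\text{maximize}_{\bpi\in\Pi^T}\
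\sum_{t=0}^{T-1}\beta^tE^{\bpi}\bigl[-\log\pi_t(a(t)|x(t))\bigr]
\quad\text{subject to}\\
&\beta^tE^{\bpi}[f_t(x(t),a(t))]=\beta^tE^{\bpi_E}[f_t(x(t),a(t))],
\qquad t=0,\ldots,T-1.
\end{align*}
Let $\cG$ be its dual function, with multiplier $\btheta=(\theta(t))\in\cW^T$.
Define $\bpi^{\btheta}$ by solving \eqref{eq:bellman} backward in time, with
reward $\langle\theta(t),f_t\rangle$ at time $t$ and value $0$ at time $T$, and
set
\[
\V(\btheta)\triangleq
\sum_{t=0}^{T-1}\beta^tE^{\bpi_E}\bigl[\log\pi^{\btheta}_t(a(t)|x(t))\bigr],
\qquad
B_\Phi\triangleq\max_{t,x,a}\|\Phi(x,a,\mu_E(t))\|_{\cH}.
\]

\begin{theorem}\label{thm:finite}
Theorem~\ref{thm:main}, Proposition~\ref{prop:smooth}, and
Theorem~\ref{thm:ascent} hold for $\mathbf{(OPT_2)}$ with
$L=(1+B_\Phi^2)/(1-\beta)^2$.
\end{theorem}

\begin{proof}
The proofs in Sections~\ref{sec:lagrange} and~\ref{sec:ascent} do not use the
invariance of the initial distribution, the particular form of $f$, or the fact
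that all states have the same action set. Apply them to the MDP whose states are
the pairs $(t,x)$ with $0\le t<T$, together with an absorbing state $\partial$
that has a single action. The process starts at $(0,x(0))$, moves from $(t,x)$
to $(t+1,y)$ with probability $p(y|x,a,\mu_E(t))$ when $t<T-1$, and moves to
$\partial$ when $t=T-1$. The feature of $((t,x),a)$ is the vector in $\cW^T$
with $f_t(x,a)$ in block $t$ and zeros elsewhere, and the feature at $\partial$
is zero. Then $V^{\btheta}(\partial)=\beta V^{\btheta}(\partial)$, so
$V^{\btheta}(\partial)=0$ and \eqref{eq:bellman} is the backward recursion. For
this MDP, $\mathbf{(OPT)}$ is $\mathbf{(OPT_2)}$, the log-likelihood is
$\V(\btheta)$, and $K^2=1+B_\Phi^2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:finite} implies \cite[Proposition~6.2]{AKS}, whose constant
$T(1+B_\Phi)^2/(1-\beta)^2$ grows with the horizon. It also implies
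\cite[Theorem~6.1]{AKS}, according to which a stationary point of $\V$ matches
the feature expectations summed over time. It is inferred in \cite{AKS} that the
non-stationary problem has no log-likelihood formulation. That inference does
not hold: each time step has its own multiplier, and a stationary point
satisfies each of the $T$ constraints separately.
\end{remark}

\section{An Extremal Example}

We finally show that, for every $\beta$, Proposition~\ref{prop:smooth} becomes
false if $L$ is multiplied by a fixed factor smaller than one. Let
$\sX=\sA=\{-1,0,1\}$, and let the next state be $s(x,a)$, where $s(0,a)=a$ and
$s(\pm1,a)=\pm1$. The expert always plays $0$ and $\mu_E$ is the point mass at
$0$, which is an equilibrium for $r_E=0$. For $c>0$, take the kernel
$c^2s(x,a)s(x',a')$. Then $\cH$ can be identified with $\R$, with $\Phi=cs$ and
$K^2=1+c^2$.

Consider $\theta=(\lambda,h)$ with $\lambda(0)=0$ and $\lambda(\pm1)=m$.
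Equation \eqref{eq:bellman} gives
\[
V^\theta(\pm1)=\frac{m\pm ch+\log3}{1-\beta},\qquad
Q^\theta(0,\pm1)=\frac{\beta(m+\log3)\pm ch}{1-\beta},\qquad
Q^\theta(0,0)=\beta V^\theta(0).
\]
As $m\to\infty$, we have $V^\theta(0)\ge Q^\theta(0,1)\to\infty$, and so
$\pi^\theta(0|0)=e^{-(1-\beta)V^\theta(0)}\to0$. The $\cH$-component of
$\nabla\cG(\theta)$ is therefore
\[
\frac{c}{1-\beta}\cdot
\frac{\pi^\theta(1|0)-\pi^\theta(-1|0)}{1-\beta\,\pi^\theta(0|0)}
\ \longrightarrow\ \frac{c}{1-\beta}\tanh\frac{ch}{1-\beta}.
\]
A Lipschitz constant for $\nabla\cG$ is also one for this pointwise limit, whose
slope at $h=0$ is $c^2/(1-\beta)^2=(1-K^{-2})L$. The factor $1-K^{-2}$ tends to
one as $c\to\infty$.

\section{Conclusion}

We derived the log-likelihood formulation of maximum causal entropy IRL for
MFGs, together with its regularity and convergence theory, from two formulas.
The identity \eqref{eq:identity} gives primal and dual optimality. The bounds
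\eqref{eq:sandwich} give differentiability, concavity, and smoothness with an
asymptotically sharp constant. Both apply to the stationary and the
finite-horizon problem alike. The upper bound in \eqref{eq:sandwich} depends on
the weight $1-\beta$ that discounting leaves for the reward. It would be of
interest to find a similarly short argument for the average-reward problem of
\cite{AlSaAnKa26}, where this weight is absent.

\end{document}
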